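# THE EXACT GROWTH CONDITION FOR AN INTEGRABLE MULTIPLIER IN RADIAL VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $\int_\Omega[f(|\nabla v|)+g(x,v)]\,dx$ on a bounded $C^2$ domain of $\mathbb R^n$, $n\ge2$. Here $f$ is real valued, even and convex, possibly not differentiable, and $g_v$ has an integrable bound for bounded $v$. We show that the Pontryagin Maximum Principle holds with a multiplier in $L^1(\Omega)$, for all such $g$ and all bounded solutions, if and only if
$$f'(t)\le K\int_0^t\frac{f(s)}{\sqrt{t-s}}\,ds\qquad\text{for some }K\text{ and all large }t,$$
where $f(0)=0$. This is strictly weaker than the condition $f'\le Kf$ of Cellina and Mazzola, but it still excludes all growth faster than exponential. For $f$ between multiples of $t^\alpha$ and $t^\beta$, it gives the optimal bound $\beta\le\alpha+\frac32$.

**Key words.** Euler-Lagrange equation, Pontryagin Maximum Principle, growth conditions, Abel transform

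**AMS subject classification.** 49K10, 46E35

**1. Introduction.** We study a solution $u$ of the problem
$$\text{minimize }\int_\Omega[f(|\nabla v(x)|)+g(x,v(x))]\,dx\qquad\text{on }v_0+W^{1,1}_0(\Omega),\tag{P}$$
where $F(\xi)=f(|\xi|)$ is convex. The Maximum Principle, in the form conjectured by Cellina [5], asks for a field $p$ such that
$$p\in L^1(\Omega),\qquad p(x)\in\partial F(\nabla u(x))\ \text{a.e.},\qquad \operatorname{div}p=g_v(\cdot,u)\ \text{in }\mathcal D'(\Omega).\tag{1.1}$$
Cellina and Mazzola [7] obtain (1.1) for locally bounded solutions under their Assumption A, namely $f'(t)\le Kf(t)$ for large $t$. Our aim is to find how far this assumption can be weakened.

Their result was extended to more general Lagrangians in [1]. Faster growth is allowed in [2], [3], [8], which concern the equation in the interior and need only local integrability of $p$. Integrability on all of $\Omega$, with no upper growth bound, is proved in [4], [11], [10] for differentiable superlinear integrands, provided that $F(s\nabla v_0)\in L^1(\Omega)$ for some $s>1$. For data that merely have finite energy, we know of no condition weaker than Assumption A that yields (1.1).

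We determine the exact condition for bounded solutions on $C^2$ domains, when the bound on $g_v$ is integrable on $\Omega$. It is obtained by replacing $f$, on the right side of Assumption A, by its Abel transform (Theorem 2.1). It does not depend on the domain or on the dimension $n\ge2$. When it fails, (1.1) fails for a continuous solution with $g=h(x)v$ and $0\le h\le1$. If $f$ is differentiable and $\Omega$ is a ball, (1.1) also fails for a bounded solution with $g=0$ (Theorem 3.1).

The Abel kernel has a geometric origin. A boundary slope $k$, maintained over a length $r$, forces a slope $k-s$ up to a depth of order $r\sqrt{s/k}$. The main work is to turn this observation into an extension theorem that loses no constant inside $f$.

**2. Necessary conditions.** We use [9] for convex analysis. Throughout, $n\ge2$ and $f:\mathbb R\to\mathbb R$ is even, convex and not identically zero, with $f(0)=0$. Its right derivative is $f'$. We set
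$$G(t)=\int_0^t\frac{f(s)}{\sqrt{t-s}}\,ds,\qquad E(v;D)=\int_DF(\nabla v),\qquad E(v)=E(v;\Omega).$$
We call $g$ *admissible* if $g$ and $g_v$ are Carathéodory functions, $g(\cdot,0)\in L^1(\Omega)$, and $\sup_{|v|\le U}|g_v(\cdot,v)|\in L^1(\Omega)$ for each $U$. Solutions are understood to satisfy $E(u)<\infty$.

**Assumption B.** For some $K$ and all large $t$, one has $f'(t)\le KG(t)$.

**THEOREM 2.1.** *Let $\Omega\subset\mathbb R^n$ be a bounded domain of class $C^2$. The following are equivalent.*

*(a) $f$ satisfies Assumption B.*

*(b) For every bounded $u\in W^{1,1}(\Omega)$ with $E(u)<\infty$, there is a bounded $v\in u+W^{1,1}_0(\Omega)$ with $f(|\nabla v|+1)\in L^1(\Omega)$.*

*(c) For every admissible $g$, every $v_0$ and every bounded solution $u$ of (P), there is $p$ satisfying (1.1).*

The hypotheses on $u$ and $g_v$ are the global versions of the local ones in [7], where $\Omega$ is moreover any bounded open set. Example 3 shows that some restriction on $\Omega$ is needed to go beyond Assumption A. We prove (a)⇒(b)⇒(c) in this section and (c)⇒(a) in the next.

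**LEMMA 2.2.** *(i) $G(t)\ge ct^{3/2}$ for large $t$, and Assumption A implies Assumption B.*

*(ii) Under Assumption B, $f(t)\le Ce^{Ct}$ for $t\ge0$. Moreover, for each $L>0$, $f(t+L)\le C_LG(t-L)$ for large $t$.*

*(iii) If Assumption B fails, then $f$ is superlinear and $\limsup_{t\to\infty}G(t+\eta)/G(t)=\infty$ for every $\eta>0$.*

*Proof.* Write $G(t)=\int_0^tf(t-s)s^{-1/2}ds$. For $t\ge1$ this gives
$$G(t)\ge2f(t-1),\qquad G'(t)\le2f'(t)+f(t-1),\qquad G(t+\eta)\ge\tfrac43\eta^{3/2}f'(t).$$
Since $f$ grows at least linearly, $G(t)\ge ct^{3/2}$. Assumption A gives $f'(t)\le Ke^Kf(t-1)$, so (i) follows from the first inequality. Assumption B gives $G'\le(2K+1)G$ for large $t$, whence (ii). Finally, if $f'/G$ is unbounded at infinity then so is $f'$, and the third inequality completes the proof of (iii). □

**LEMMA 2.3.** *Let Assumption B hold, let $L\ge2$, and let $t_1$ be large enough. There is $C$ with the following property. If $\mu_0,\mu_1\ge0$ are measurable and*
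$$\sqrt{t-s}\,\mu_1(t)\le\mu_0(s)\qquad\text{for }t\ge t_1,\ 0\le s\le t-L,$$
*then $\int_{t_1}^\infty\mu_1f'\le C\int_0^\infty\mu_0f'$.*

*Proof.* Set
$$H(t)=\int_0^{t-L}\sqrt{t-s}\,f'(s)\,ds,\qquad\Theta(t)=\int_{t_1}^{\max\{t,t_1\}}\frac{f'}{H}.$$
The function $H$ is nondecreasing and $H(t)\ge\frac12G(t-L)$. By Lemma 2.2, $\Theta(t+L)-\Theta(t)\le C_*$ for all $t$. For $t\ge t_1$ consider the interval
$$I(t)=\{s\in[0,t-L]:\Theta(t-L)-\Theta(s+L)\le1\}=[s^*,t-L].$$
We claim that
$$H(t)\le2\int_{I(t)}\sqrt{t-s}\,f'(s)\,ds.\tag{2.1}$$
This is clear if $s^*=0$. Otherwise $[s^*+L,t-L]$ has $d\Theta$-measure one. For $l$ in this interval and $s\le s^*$, both $t-l$ and $l-s$ are at least $2$, so $t-s\le(t-l)(l-s)$. Hence
$$\int_0^{s^*}\sqrt{t-s}\,f'(s)\,ds\le\sqrt{t-l}\,H(l).$$
Integrating with respect to $d\Theta(l)$ bounds the left side by $\int_{I(t)}\sqrt{t-l}\,f'(l)\,dl$, which proves (2.1).

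It follows that
$$\int_{t_1}^\infty\mu_1f'=\int_{t_1}^\infty\mu_1H\,d\Theta\le2\int_{t_1}^\infty\int_{I(t)}\mu_0(s)f'(s)\,ds\,d\Theta(t).$$
If $s\in I(t)$, then $0\le\Theta(t)-\Theta(s+L)\le1+C_*$. Fubini's theorem gives the result with $C=2(1+C_*)$. □

*Proof of Theorem 2.1, (a)⇒(b).* If $f$ is Lipschitz, take $v=u$. We may therefore assume that $f$ is superlinear. We first suppose that $u\in C^1(\overline\Omega)$ and $|u|\le U$. We shall construct a Lipschitz $v$, equal to $u$ on $\partial\Omega$, with
$$|v|\le U,\qquad\int_\Omega f(|\nabla v|+1)\le C(f,\Omega,U)\,(1+E(u)).\tag{2.2}$$
In Steps 1–3, constants depend only on $\Omega$ and $U$. They do not depend on the integer $k_0$ below, which is chosen large in terms of them.

*Step 1. A majorant of the gradient.* Let $d$ be the signed distance from $\partial\Omega$, positive inside, and let $\nu=\nabla d$. Choose $d_0$ so that $d$ is $C^2$ on $\{|d|\le d_0\}$ and so that $(a,y)\mapsto a+y\nu(a)$, $a\in\partial\Omega$, are coordinates there, with Jacobian between $\frac12$ and $2$. Put
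$$\Sigma=\{0\le d<d_0\},\qquad Q_x(\xi)=|\xi|^2-\tfrac12\langle\nu(x),\xi\rangle^2.$$
Let $\vartheta$ be a smooth radial probability density supported in $\{|\omega|<\frac14\}$. On $\Sigma$ define
$$w(x)=\int u(Z)\,\vartheta(\omega)\,d\omega,\qquad Z=x+d(x)\big(\omega-\tfrac12\nu(x)\big),$$
$$\tau(x)=\max\{\langle\nabla w(x),\xi\rangle:Q_x(\xi)\le1\}\ge|\nabla w(x)|.$$
Then $w\in C^1(\Sigma)$ and $w=u$ on $\partial\Omega$. With $\xi_\omega=\xi+\langle\nu,\xi\rangle(\omega-\frac12\nu)$, we have
$$\langle\nabla w,\xi\rangle=\int\langle\nabla u(Z),\xi_\omega\rangle\vartheta-\frac d2\Big\langle\int\nabla u(Z)\vartheta,\ D\nu\,\xi\Big\rangle.$$
Let $Q_x(\xi)\le1$. An integration by parts in $\omega$ bounds the last term by a constant $C_0$. Also $|\xi_\omega|\le2$ and $\int|\xi_\omega|^2\vartheta\le Q_x(\xi)\le1$. Thus $|\xi_\omega|\vartheta\,d\omega$ has mass at most one. Since $f(0)=0$, Jensen's inequality gives
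$$f\big((\tau(x)-C_0)^+\big)\le2\int F(\nabla u(Z))\,\vartheta(\omega)\,d\omega.\tag{2.3}$$

Set $M=C_0+1$ and take $k_0\ge2M$. For $x\in\overline\Omega$ let
$$T(x)=\sup\big(\{k_0\}\cup\{\tau(z):z\in\Sigma,\ |x-z|<5d(z)\}\big).$$
This function is bounded and lower semicontinuous, and
$$\tau(z)\le T(x)\qquad\text{if }z\in\Sigma,\ |x-z|\le4d(z).\tag{2.4}$$
For $z\in\partial\Omega$ this uses the continuity of $\tau$. The points $Z$ associated with $z$ satisfy $d(z)/4\le d(Z)\le d(z)$ and $|Z-z|\le d(z)$. Hence (2.3) yields
$$f(T(x)-C_0)\le f(k_0)+C\int_{\{y\in\Omega:\,|y-x|\le24d(y)\}}\frac{F(\nabla u(y))}{d(y)^n}\,dy.$$
Integrating in $x$,
$$\int_\Omega f(T-C_0)\le f(k_0)|\Omega|+CE(u).\tag{2.5}$$

*Step 2. Critical curves are almost straight.* Let $\gamma:[0,r]\to\overline\Omega$, $r>0$, be parametrized by arc length, with $a=\gamma(0)$ and $b=\gamma(r)$ on $\partial\Omega$. Along $\gamma$ we write $T$ for $T(\gamma(\sigma))$. Call $\gamma$ *critical* if
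$$\int_0^r(T-M)\,d\sigma\le u(b)-u(a).\tag{2.6}$$
Let $m=m(\gamma)\ge k_0$ be a median of $T$ along $\gamma$, so that $\{T\ge m\}$ and $\{T\le m\}$ both have measure at least $r/2$. For a critical curve, $a\ne b$ and
$$\int_0^rT\le4U,\qquad mr\le8U.$$
In particular $r$ is small. We may assume that $|d|<d_0$ and $|\nu-\nu_a|\le\frac14$ on $B(a,4r)$, where $\nu_a=\nu(a)$.

A *lift* is a Lipschitz map $\phi:[0,r]\to\mathbb R^n$ that vanishes at both ends and satisfies $|\phi|\le2r$ and $\langle\phi,\nu_a\rangle\ge|\phi|/2$. For a lift, $d(\gamma+\phi)\ge d(\gamma)+|\phi|/4$. By (2.4) and the chain rule,
$$\tau(\gamma+\phi)\le T,\qquad u(b)-u(a)=\int_0^r\langle\nabla w(\gamma+\phi),\gamma'+\phi'\rangle.\tag{2.7}$$

Set
$$e=\frac{b-a}{|b-a|},\qquad\kappa=\frac{|b-a|}{\int_0^rT^{-1}},\qquad X=\int_0^r\frac{|T\gamma'-\kappa e|^2}{T}.$$
We claim that $X\le Cr$. Let $\varepsilon=1/68$ and $\psi(\sigma)=\varepsilon\int_0^\sigma(\kappa e/T-\gamma')$. Then $\psi(r)=0$, $|\psi|\le2\varepsilon r$, and
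$$\int T\langle\gamma',\psi'\rangle=-\varepsilon X,\qquad\int T|\psi'|^2=\varepsilon^2X.$$
The map $\phi=\psi+3|\psi|\nu_a$ is a lift, and $|\phi'|\le4|\psi'|$. With $y'=\langle\gamma',\nu_a\rangle$,
$$Q_a(\gamma'+\phi')\le1+2\langle\gamma',\psi'\rangle-\tfrac12y'^2+10|y'||\psi'|+16|\psi'|^2\le1+2\langle\gamma',\psi'\rangle+66|\psi'|^2.$$
Replacing $Q_a$ by $Q_{\gamma+\phi}$ adds at most $Cr|\gamma'+\phi'|^2$, which is at most $Cr+2|\psi'|^2$ because $r$ is small. Since $\langle\nabla w,\xi\rangle\le\frac12\tau\,(1+Q(\xi))$, (2.6) and (2.7) give
$$-Mr\le-\varepsilon X+34\varepsilon^2X+Cr\int_0^rT.$$
The claim follows.

Now write
$$X=\int_0^r\Big[\frac{(T-\kappa)^2}{T}+\kappa|\gamma'-e|^2\Big].$$
The function $t\mapsto(t-\kappa)^2/t$ is monotone on each side of $\kappa$. So $(m-\kappa)^2/m\le2X/r\le C$, and $m/2\le\kappa\le2m$ if $k_0$ is large. Using also $T\le2\kappa+4(T-\kappa)^2/T$, we find
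$$\int_0^rT\le Cmr,\qquad\int_0^rT|\gamma'-e|^2\le Cr,\qquad\int_0^r|\gamma'-e|^2\le\frac{Cr}m.\tag{2.8}$$
As $a,b\in\partial\Omega$, we have $|\langle e,\nu_a\rangle|\le Cr$. Hence $|d(a+\sigma e)|\le Cr^2\le Cr/m$ on $[0,r]$. Thus, for some $C_1\ge1$,
$$|\gamma(\sigma)-a-\sigma e|\le\frac{C_1r}{\sqrt m},\qquad|d(a+\sigma e)|\le\frac{C_1r}{\sqrt m}.\tag{2.9}$$
Finally, every lift satisfies $\int T\langle\gamma',\phi'\rangle=\int\langle T\gamma'-\kappa e,\phi'\rangle\le\frac12X+\frac12\int T|\phi'|^2$. By (2.6) and (2.7),
$$\int_0^r\Big[T\,\frac{1+|\gamma'+\phi'|^2}2-\langle\nabla w(\gamma+\phi),\gamma'+\phi'\rangle\Big]\le Cr+\int_0^rT|\phi'|^2,\tag{2.10}$$
and the integrand on the left is nonnegative.

*Step 3. Critical curves fill a small set.* For $k\ge k_0$, let $V_k$ be the union of the critical curves with $m(\gamma)\ge k$. We show that there is a constant $s_0$ such that the outer measure of $V_k$ satisfies
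$$|V_k|\le\frac C{\sqrt s}\,|\{T>k-s\}|\qquad\text{for }s_0\le s\le k.\tag{2.11}$$

Fix one of these curves. Put
$$\delta=\frac r{\sqrt k},\qquad\ell=8C_1\delta,\qquad J=\{\sigma\in[\tfrac r{10},\tfrac{9r}{10}]:T\ge m\},$$
so that $|J|\ge3r/10$. Let $\chi$ equal $1$ on $[\frac r{10},\frac{9r}{10}]$, vanish at $0$ and $r$, and be affine on the two remaining intervals. Suppose that $1\le\lambda\le r/\ell$ and $|\zeta-\lambda\ell\nu_a|<\delta$. By (2.9), the vector $a+\sigma e+\zeta-\gamma(\sigma)$ is within $\ell/4$ of $\lambda\ell\nu_a$. Therefore
$$\phi=\chi\,(a+\sigma e+\zeta-\gamma)$$
is a lift, with $|\phi'|\le|\gamma'-e|+C\lambda/\sqrt k$. By (2.8), the right side of (2.10) is at most $Crm\lambda^2/k$. Chebyshev's inequality provides a constant $C_2\ge64C_1^2$ such that
$$\langle\nabla w(a+\sigma e+\zeta),e\rangle\ge T(\gamma(\sigma))\Big(1-\frac{C_2\lambda^2}k\Big)\tag{2.12}$$
for all $\sigma\in J$ outside a set of measure at most $r/10$.

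Let $s_0=2C_2$ and, given $s\in[s_0,k]$, fix $\lambda$ by $s=2C_2\lambda^2$. Then $1\le\lambda\le r/\ell$. Define
$$S(x)=x+(\lambda-1)d(x)\nu(x),\qquad Y=\{x:0<\lambda d(x)<d_0,\ T(S(x))>k-s\}.$$
The set $Y$ does not depend on the curve. In normal coordinates we see that
$$|Y|\le4\lambda^{-1}|\{T>k-s\}|.\tag{2.13}$$
Let $N_\gamma$ be the set of points of $Y$ that lie within $2\ell$ of the segment $\{a+\sigma e:0\le\sigma\le r\}$ and at which
$$\nabla w\ne0,\qquad\Big|\frac{\nabla w}{|\nabla w|}-e\Big|^2\le\frac{2C_2}k.\tag{2.14}$$

To bound $|N_\gamma|$ from below, take $\zeta\in B(\ell\nu_a,\delta)$. Apply (2.12) to the pairs $(1,\zeta)$ and $(\lambda,\lambda\ell\nu_a)$. Both inequalities hold for $\sigma$ in a set of measure at least $r/10$. For such $\sigma$ put
$$z=a+\sigma e+\zeta,\qquad z^*=a+\sigma e+\lambda\ell\nu_a.$$
Since $|\nabla w(z)|\le T(\gamma(\sigma))$, the first inequality gives (2.14) at $z$. The second gives $\tau(z^*)\ge k-s/2$. By (2.9), $0<d(z)\le\frac54\ell$ and $d(z^*)\ge\frac58\lambda\ell$. Hence
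$$|S(z)-z^*|\le\tfrac54(\lambda-1)\ell+(\lambda-1)\ell+\delta\le4d(z^*).$$
By (2.4), $z\in Y$, and so $z\in N_\gamma$. For a given $z$, the $\sigma$ with $z-a-\sigma e\in B(\ell\nu_a,\delta)$ form an interval of length at most $2\delta$. Integrating in $\zeta$ and $\sigma$, we obtain
$$|N_\gamma|\ge c\,r\delta^{n-1}.$$

Suppose that $\tilde\gamma$ is another of our curves, of length at most $2r$, and that $N_{\tilde\gamma}$ meets $N_\gamma$. By (2.14), the two directions differ by at most $C/\sqrt k$. By (2.9), $\tilde\gamma$ then lies within $C\delta$ of $\{a+\sigma e:|\sigma|\le3r\}$. This neighborhood has measure at most $C|N_\gamma|$.

Now select curves as in Vitali's lemma, taking the dyadic classes of lengths in decreasing order. We obtain a countable family with disjoint sets $N_\gamma$, such that every $N_{\tilde\gamma}$ meets the set of a selected curve at least half as long as $\tilde\gamma$. Therefore $|V_k|\le C\sum|N_\gamma|\le C|Y|$, and (2.13) gives (2.11).

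*Step 4. The extension.* For integers $k\ge k_0$ choose decreasing Borel sets $W_k\supset V_k$ with $|W_k|=|V_k|$, empty for $k>\sup T$. Define
$$R(x)=\max\big(\{0\}\cup\{k+1+M:x\in W_k\}\big),\qquad\rho=\max\{T-M,R\}.$$
Every rectifiable curve in $\overline\Omega$ from $a\in\partial\Omega$ to $b\in\partial\Omega$ satisfies
$$u(b)-u(a)\le\int_\gamma\rho.\tag{2.15}$$
For a curve that is not critical, this holds by definition. On a critical curve $R\ge m+M$, so $\rho\ge T+M$ on at least half of its length. Then $\int_\gamma\rho\ge\int_\gamma T$, and (2.7) with $\phi=0$ gives (2.15).

As in McShane's extension formula, let $v(x)$ be the infimum of $u(a)+\int_\gamma\rho$ over all curves in $\overline\Omega$ from a point $a\in\partial\Omega$ to $x$. Then $v$ is Lipschitz, $|\nabla v|\le\rho$ a.e., and $v=u$ on $\partial\Omega$ by (2.15). We truncate $v$ at $\pm U$.

Since $\rho+1=\max\{T-C_0,R+1\}$, in view of (2.5) it remains to estimate $\int f(R+1)$. Put $L=2(M+2+C_0+s_0)$. Let $t\ge k_0+M+2$ and $k=\lceil t-M-2\rceil$, so that $\{R+1>t\}\subset W_k$. For $0\le t'\le t-L$, the number $s=k-t'-C_0$ satisfies $s_0\le(t-t')/2\le s\le k$. By (2.11),
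$$\sqrt{t-t'}\,|\{R+1>t\}|\le C|\{T-C_0>t'\}|.$$
Lemma 2.3 now gives
$$\int_\Omega f(R+1)\le f(t_1)|\Omega|+C\int_\Omega f(T-C_0),$$
and (2.2) is proved.

*Step 5. General $u$.* Let $\mathbf n$ be a smooth, compactly supported field pointing strictly inward on $\partial\Omega$. For small $\varepsilon$, the map $x\mapsto x+\varepsilon\mathbf n(x)$ sends $\overline\Omega$ into $\Omega$. Compose a sufficiently fine mollification of $u$ with this map, and divide by $1+\varepsilon\operatorname{Lip}\mathbf n$. This produces $u_j\in C^1(\overline\Omega)$ with $u_j\to u$ in $W^{1,1}$ and $|u_j|\le\|u\|_\infty$. By Jensen's inequality, $E(u_j)\le2E(u)$.

By (2.2) and superlinearity, a subsequence of the corresponding $v_j$ converges weakly in $W^{1,1}$. The limit is bounded and lies in $u+W_0^{1,1}(\Omega)$. It satisfies (b) by lower semicontinuity. □

*Proof of Theorem 2.1, (b)⇒(c).* As in [7], the multiplier comes from the Hahn-Banach theorem. As in [4], it is bounded by means of a competitor with extra integrability.

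Let $|u|\le U$, $h=g_v(\cdot,u)\in L^1(\Omega)$ and $\mathcal W=W_0^{1,1}(\Omega)\cap L^\infty(\Omega)$. For $w\in\mathcal W$, compare $u$ with $u+\varepsilon w$, use the convexity of $E$, and let $\varepsilon\downarrow0$. This gives $E(u+w)+\int hw\ge E(u)$. Hence the convex function
$$\Phi(\zeta)=\inf_{w\in\mathcal W}\int_\Omega[F(\nabla u+\nabla w+\zeta)+hw],\qquad\zeta\in L^\infty(\Omega;\mathbb R^n),$$
satisfies $\Phi(0)=E(u)$. By (b), it is bounded above on the unit ball. It therefore has a subgradient $\Lambda\in(L^\infty)^*$ at $0$. For $\eta\in C_c^1(\Omega)$ we have $\Phi(\pm\nabla\eta)=\Phi(0)\mp\int h\eta$, so
$$\Lambda(\nabla\eta)=-\int_\Omega h\eta.\tag{2.16}$$

Let $O\subset\Omega$ be compact, and let $\theta\in C_c^1(\Omega)$ equal $1$ near $O$. The function $\bar u=\max\{u,(2\theta-1)U\}$ lies in $u+\mathcal W$, has finite energy, and is constant near $O$. Suppose that $|\zeta|\le1$ and that $\zeta$ vanishes outside a set $D\subset O$. Taking $w=\bar u-u$ gives
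$$N\Lambda(\zeta)\le\Phi(N\zeta)-\Phi(0)\le C_O+f(N)|D|\qquad\text{for all }N>0.$$
Thus $\Lambda(\zeta)\to0$ uniformly as $|D|\to0$. By the Radon-Nikodym theorem, there is $p\in L^1_{loc}(\Omega)$ with $\Lambda(\zeta)=\int\langle p,\zeta\rangle$ for all compactly supported $\zeta$. Moreover $\int_\Omega|p|\le\|\Lambda\|$, and $\operatorname{div}p=h$ by (2.16).

Finally, taking $w=0$ gives $\int[F(\nabla u+\zeta)-F(\nabla u)]\ge\int\langle p,\zeta\rangle$ for these $\zeta$. Choosing $\zeta$ to be a constant vector times a characteristic function, we obtain $p\in\partial F(\nabla u)$ a.e. □

**3. Counterexamples.** The first part of the next theorem proves (c)⇒(a).

**THEOREM 3.1.** *Suppose that $f$ does not satisfy Assumption B.*

*(i) On every bounded $C^2$ domain $\Omega$ there are a measurable $h$ with $0\le h\le1$ and a solution $u$ of (P), for $g=h(x)v$ and $v_0=u$, with the following properties. The function $u$ is continuous on $\overline\Omega$ and locally Lipschitz in $\Omega$, and no selection $p$ from $\partial F(\nabla u)$ has both $p$ and $\operatorname{div}p$ in $L^1(\Omega)$.*

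*(ii) If $f$ is differentiable and $\Omega$ is a ball, then for some $v_0$ there is a bounded solution of (P) with $g=0$ such that $\nabla F(\nabla u)\notin L^1(\Omega)$.*

We need boundary data whose least energy is very sensitive to their slope. By Lemma 2.2, $f$ is superlinear.

**LEMMA 3.2.** *Suppose that Assumption B fails and that $\Omega$ is of class $C^2$. Let $B$ be a ball centered on $\partial\Omega$, and let $\eta>0$. There are $k_i\to\infty$ and $0\le b_i\in C_c^\infty(B)$ such that*
$$|\nabla b_i|\le1,\qquad k_i\|b_i\|_\infty\to0,\qquad E(k_ib_i)\to0,$$
$$\inf\{E(v;\Omega\cap B):v\in W^{1,1}(\Omega\cap B),\ v=(k_i+\eta)b_i\text{ on }\partial\Omega\cap B\}\to\infty.$$

*Proof.* For small $r$, choose points of $\partial\Omega$ in the concentric ball of half the radius, at mutual distances at least $6r$, whose number is comparable to $r^{1-n}$. At each of them take orthonormal coordinates $(x',y)$, with $y$ along the inner normal, and consider
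$$b_0=\Big(r-\sqrt{|x'|^2+y^2/2}\Big)^+.$$
Let $b$ be the sum of these functions, mollified at scale $r^2$. Then $0\le b\le r$ and $|\nabla b|\le1$.

On the support of $b_0$ we have $|\nabla b_0|\le1-y^2/(8r^2)$. Jensen's inequality and the substitution $s=ky^2/(8r^2)$ give
$$E(kb)\le C\int_0^{\sqrt2r}f\Big(k-\frac{ky^2}{8r^2}\Big)dy\le Cr\,\frac{G(k)}{\sqrt k}.\tag{3.1}$$

Now let $v=kb$ on $\partial\Omega\cap B$. Near one of the chosen points, flatten the boundary by subtracting its graph from $y$. On $\{|x'|<r\}$ this map preserves volume and changes lengths by a factor $1+O(r)$. The trace becomes $k(r-|x'|)+O(kr^2)$.

For $\omega\in S^{n-2}$, $\varrho\in(r/4,r/2)$ and $\theta\in(0,1]$, join $(\varrho\omega,0)$ to $((\varrho+r/4)\omega,0)$ by two segments of slopes $\pm\theta$. Along almost every such path, the integral of $|\nabla v|$, transported to the new coordinates, is at least $k'r/4$, where $k'=k(1-Cr)$. Given $0\le t<k'$, choose $\theta^2=(k'-t)/k'$. The integral of $(|\nabla v|-t)^+$ along the path is then at least
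$$\frac r4\big(k'-t\sqrt{1+\theta^2}\big)\ge\frac r8(k'-t).$$
As $(\varrho,\omega)$ varies, each of the two segments sweeps out a region injectively, with Jacobian at least $c\theta r^{n-2}$. Integrating, and summing over the chosen points, we get
$$\int_{\Omega\cap B}(|\nabla v|-t)^+\ge cr\,\frac{(k'-t)^{3/2}}{\sqrt{k'}}.$$
For $s\ge0$ write $f(s)=\int_{[0,\infty)}(s-t)^+d\mu(t)$ with $\mu\ge0$. Then $G(s)=\frac43\int((s-t)^+)^{3/2}d\mu(t)$, and so
$$E(v;\Omega\cap B)\ge cr\,\frac{G(k')}{\sqrt{k'}}.\tag{3.2}$$

By Lemma 2.2, there are $k_i\to\infty$ with $G(k_i+\eta/2)/G(k_i)\to\infty$. Let $b_i$ correspond to
$$r_i=\Big(\frac{k_i}{G(k_i)\,G(k_i+\eta/2)}\Big)^{1/2}.$$
The right side of (3.1), for $k=k_i$, tends to zero. Since $G(k)\ge ck^{3/2}$, also $k_ir_i\to0$. For $k=k_i+\eta$ and large $i$ we therefore have $k'\ge k_i+\eta/2$, and the right side of (3.2) tends to infinity. □

Call a bounded convex domain $D$ *uniformly convex* if, for some $c>0$, each $a\in\partial D$ has a unit vector $\nu_a$ with $\langle\nu_a,x-a\rangle\ge c|x-a|^2$ on $D$. The next lemma is a version of the classical Hilbert-Haar theorem (compare [12]). We include the argument because of the obstacle.

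**LEMMA 3.3.** *Let $f$ be superlinear, $D$ uniformly convex and $\varphi\in C^2(\mathbb R^n)$. Let $\psi$ be $+\infty$, or a Lipschitz function with $\psi\ge\varphi$ on $D$. Then $E(\cdot\,;D)$ has a Lipschitz minimizer on $\{v\in\varphi+W_0^{1,1}(D):v\le\psi\}$, with values between $\inf_D\varphi$ and $\sup_D\varphi$.*

*Proof.* First add $\varepsilon\sqrt{1+|\xi|^2}$ to $F$, so that there is a unique minimizer $u$. For each $a\in\partial D$ there are affine functions $l_a^-\le\varphi\le l_a^+$ on $D$, with equality at $a$. Their slopes are bounded by some $L$ independent of $a$. If $\psi$ is finite, take also $L\ge\operatorname{Lip}\psi$.

Truncation by $l_a^\pm$, or by the extreme values of $\varphi$, preserves the constraint and does not increase the energy. So $u$ lies between these bounds. Consequently, for $z\in\mathbb R^n$,
$$w=(u(\cdot+z)-u-L|z|)^+\in W_0^{1,1}(D\cap(D-z)).$$
Extend $w$ by zero. Both $u+w$ and $u-w(\cdot-z)$ are competitors, and their energies add up to twice the minimum. Hence $w=0$, and $u$ is $L$-Lipschitz. Now let $\varepsilon\to0$. □

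*Proof of Theorem 3.1(i).* At a point of $\partial\Omega$ farthest from the origin, the second fundamental form is definite. We can therefore choose balls $B_j=B(a_j,\varrho_j)$, $j\ge1$, with $a_j\in\partial\Omega$ and disjoint closures, which shrink to that point and for which $D_j=\Omega\cap B_j$ is uniformly convex.

We use a radial comparison function, in the spirit of [6]. Put $t(s)=\min\{t\ge0:f'(t)\ge s\}$ and
$$\chi_j(\varrho)=\min\Big\{f'(0)+1,\ \frac1n\big(\varrho_j^n\varrho^{1-n}-\varrho\big)^+\Big\}.$$
On $B_j$ define
$$\psi(x)=\int_{|x-a_j|}^{\varrho_j}t(\chi_j(\varrho))\,d\varrho,\qquad q(x)=-\chi_j(|x-a_j|)\frac{x-a_j}{|x-a_j|},$$
and let both vanish outside the balls. Then $\psi\ge0$ is Lipschitz and $\psi(a_j)>0$. The field $q$ is bounded and locally Lipschitz in $\Omega$, with $q\in\partial F(\nabla\psi)$ and $\operatorname{div}q\le1$ a.e. The subgradient inequality on $\{v>\psi\}$ gives
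$$E(\min\{v,\psi\})\le E(v)+\int_\Omega(v-\psi)^+\qquad\text{if }(v-\psi)^+\in W_0^{1,1}(\Omega).\tag{3.3}$$

Fix $j$ and put $\eta=2^{-j}$. Apply Lemma 3.2 in a ball around $a_j$ on which $\psi$ has a positive lower bound. For large $i$ we have $(k_i+1)b_i\le\min\{\psi,\eta\}$. For $0\le k\le k_i+1$, let $\mathcal E(k)$ be the minimum in Lemma 3.3 for $D_j$, $kb_i$ and $\psi$. This function is finite and convex, hence continuous on $[k_i,k_i+\eta]$.

Fix $i$ so large that $\mathcal E(k_i)\le\eta$ and $\mathcal E(k_i+\eta)\ge2\eta$. Choose $k\in(k_i,k_i+\eta]$ with $\mathcal E(k)=2\eta$. Let $u_j$ and $\tilde u_j$ be Lipschitz minimizers for $k$ and $k_i$, respectively. The function
$$w=u_j-\tilde u_j-(k-k_i)b_i$$
is Lipschitz, vanishes on $\partial D_j$, and satisfies $|w|\le\eta$. If $p\in\partial F(\nabla u_j)$ a.e. and $p,\operatorname{div}p\in L^1(D_j)$, then
$$\eta\le\mathcal E(k)-\mathcal E(k_i)\le\int_{D_j}\langle p,\nabla u_j-\nabla\tilde u_j\rangle=(k-k_i)\int_{D_j}\langle p,\nabla b_i\rangle-\int_{D_j}w\operatorname{div}p.\tag{3.4}$$
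Therefore
$$\int_{D_j}(|p|+|\operatorname{div}p|)\ge1.\tag{3.5}$$

Let $u=u_j$ on $D_j$ and $u=0$ on the rest of $\Omega$. Then $0\le u\le\psi$ and $E(u)\le2$. The function $u$ belongs to $C(\overline\Omega)\cap W^{1,1}(\Omega)$ and is locally Lipschitz in $\Omega$. Summing (3.5) shows that no selection has both $p$ and $\operatorname{div}p$ integrable.

It remains to find $h$. Given $v\in u+W_0^{1,1}(\Omega)$, the function $\bar v=(\min\{v,\psi\})^+$ is a competitor for $u_j$ on each $D_j$. By (3.3),
$$E(u)\le E(\bar v)\le E(v)+\Pi(v),\qquad\text{where }\Pi(v)=\int_\Omega(v-\psi)^+.$$
Since $\Pi(u)=0$, the function $u$ minimizes $E+\Pi$ in its Dirichlet class. The functional $\Pi$ is convex and continuous on $L^1(\Omega)$, and its subgradients take values in $[0,1]$. The sum rule for subdifferentials [9] gives $h\in\partial\Pi(u)$ such that $u$ minimizes $E(v)+\int hv$ in that class. □

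*Proof of Theorem 3.1(ii).* For smooth $\varphi$, let $u_\varphi$ be a Lipschitz minimizer of $E$ with trace $\varphi$, given by Lemma 3.3 with $\psi=+\infty$. Put $\mathcal E(\varphi)=E(u_\varphi)$. The field $p_\varphi=\nabla F(\nabla u_\varphi)$ is bounded and divergence free.

We claim that there is $\delta(\varphi)\in(0,1]$ such that
$$E(v)\le\mathcal E(\varphi)+\delta(\varphi),\quad\|v-\varphi\|_{L^\infty(\partial\Omega)}\le\delta(\varphi)\quad\Longrightarrow\quad\|\nabla F(\nabla v)\|_1\ge\|p_\varphi\|_1-1.\tag{3.6}$$
Indeed, let $v_l$ satisfy the two hypotheses with $\delta_l\to0$ in place of $\delta(\varphi)$. Since $p_\varphi$ has a bounded normal trace, $\int\langle p_\varphi,\nabla v_l-\nabla u_\varphi\rangle\to0$. So the nonnegative functions
$$F(\nabla v_l)-F(\nabla u_\varphi)-\langle p_\varphi,\nabla v_l-\nabla u_\varphi\rangle$$
tend to zero in $L^1$ and, along a subsequence, a.e. At a point of convergence, $\nabla v_l(x)$ is bounded by superlinearity, and its limit points minimize $F-\langle p_\varphi(x),\cdot\rangle$. Thus $\nabla F(\nabla v_l)\to p_\varphi$ a.e., and Fatou's lemma proves the claim.

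Take disjoint balls $B_j$ centered on $\partial\Omega$, and set $\varphi_0=0$. Suppose that smooth functions $\varphi_0,\dots,\varphi_{j-1}\ge0$, supported in $B_1\cup\dots\cup B_{j-1}$, have been chosen. Put $\eta_j=2^{-j-1}\min_{l<j}\delta(\varphi_l)$, and apply Lemma 3.2 in $B_j$ with $\eta=\eta_j/j$. The competitor $\max\{u_{\varphi_{j-1}},k_ib_i\}$ shows that, for large $i$,
$$\mathcal E(\varphi_{j-1}+k_ib_i)\le\mathcal E(\varphi_{j-1})+\eta_j.$$
On the other hand, $\mathcal E(\varphi_{j-1}+(k_i+\eta)b_i)\to\infty$. As before, we find $i$ and $k\in(k_i,k_i+\eta]$ such that $\varphi_j=\varphi_{j-1}+kb_i$ satisfies
$$\mathcal E(\varphi_j)=\mathcal E(\varphi_{j-1})+2\eta_j,\qquad\|\varphi_j-\varphi_{j-1}\|_\infty\le\eta_j.$$
The computation (3.4), now with zero divergence, gives $\|p_{\varphi_j}\|_1\ge j$.

The $\varphi_j$ converge uniformly to some $\varphi$. By weak compactness and lower semicontinuity, there is a minimizer $u$ with trace $\varphi$ and $E(u)\le\lim\mathcal E(\varphi_j)$. After truncation, $u$ is bounded. Since $\sum_{l>j}2\eta_l\le\delta(\varphi_j)$, (3.6) yields $\|\nabla F(\nabla u)\|_1\ge j-1$ for every $j$. □

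**EXAMPLE 1.** Let $1\le\alpha<\beta$, and suppose that $ct^\alpha\le f(t)\le Ct^\beta$ for large $t$. Then $f'(t)\le Ct^{\beta-1}$ and $G(t)\ge ct^{\alpha+1/2}$. Hence Assumption B holds whenever
$$\beta\le\alpha+\tfrac32,$$
whereas Assumption A is guaranteed only for $\beta\le\alpha+1$. To see that both bounds are exact, take $k_1=1$, $k_{j+1}=2^{k_j}$ and
$$f(t)=|t|^\alpha+\sum_jk_j^{\beta-1}(|t|-k_j)^+.$$
This function has the stated growth, and
$$f'(k_j)\ge k_j^{\beta-1},\qquad f(k_j)=k_j^{\alpha+o(1)},\qquad G(k_j)\le2\sqrt{k_j}\,f(k_j).$$
For $\alpha+1<\beta\le\alpha+\frac32$, Assumption A fails and statement (c) of Theorem 2.1 holds. For $\beta>\alpha+\frac32$, statement (c) fails on every bounded $C^2$ domain.

**EXAMPLE 2.** By Lemma 2.2, Assumption B fails whenever $\limsup_{t\to\infty}t^{-1}\log f(t)=\infty$. In particular, for every $\varepsilon>0$, the functional
$$\int\big(\exp(|\nabla v|^{1+\varepsilon})-1\big)\,dx$$
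has a bounded minimizer on the ball, of finite energy, for which $\nabla F(\nabla u)$ is not integrable. So the hypothesis $F(s\nabla v_0)\in L^1(\Omega)$ in the global results of [4], [10], [11] cannot be weakened to $s=1$, even for this integrand.

**EXAMPLE 3.** On arbitrary bounded open sets, Assumption A cannot be weakened. If it fails, there are points of differentiability $t_j\to\infty$ with $f(t_j)\ge1$ and $f'(t_j)\ge2^jf(t_j)$. Let $\Omega$ be a bounded union of disjoint balls, arranged in finite families. The balls of the $j$-th family have radii at most $1/t_j$ and total volume $2^{-j}/f(t_j)$. On each of them let $u$ be affine, of slope $t_j$, and zero at the center.

Then $|u|\le1$, $E(u)<\infty$, and $u$ solves (P) with $g=0$ and $v_0=u$, by Jensen's inequality. The only selection from $\partial F(\nabla u)$ has $L^1$ norm at least $1$ on each family, so it is not integrable.

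**REFERENCES**

[1] G. BONFANTI AND A. CELLINA, *The validity of the Euler-Lagrange equation*, Discrete Contin. Dyn. Syst. 28 (2010), 511–517.

[2] G. BONFANTI, A. CELLINA AND M. MAZZOLA, *The higher integrability and the validity of the Euler-Lagrange equation for solutions to variational problems*, SIAM J. Control Optim. 50 (2012), 888–899.

[3] A. CAIELLI AND A. CELLINA, *The validity of the Euler-Lagrange equation for solutions to variational functionals with fast growth*, Libertas Math. (N.S.) 33 (2013).

[4] M. CAROZZA, J. KRISTENSEN AND A. PASSARELLI DI NAPOLI, *On the validity of the Euler-Lagrange system*, Commun. Pure Appl. Anal. 14 (2015), 51–62.

[5] A. CELLINA, *The Euler Lagrange equation and the Pontriagin maximum principle*, Boll. Unione Mat. Ital. Sez. B (8) 8 (2005), 323–347.

[6] A. CELLINA, *Uniqueness and comparison results for functionals depending on $\nabla u$ and on $u$*, SIAM J. Optim. 18 (2007), 711–716.

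[7] A. CELLINA AND M. MAZZOLA, *Necessary conditions for solutions to variational problems*, SIAM J. Control Optim. 48 (2009/10).

[8] M. DEGIOVANNI AND M. MARZOCCHI, *On the Euler-Lagrange equation for functionals of the calculus of variations without upper growth conditions*, SIAM J. Control Optim. 48 (2009), 2857–2870.

[9] I. EKELAND AND R. TEMAM, *Convex Analysis and Variational Problems*, SIAM, Philadelphia, 1999.

[10] P. HARJULEHTO, P. HÄSTÖ AND A. TORRICELLI, *Monotone approximation of differentiable convex functions with applications to general minimization problems*, arXiv:2310.11920.

[11] L. KOCH AND J. KRISTENSEN, *On the validity of the Euler-Lagrange system without growth assumptions*, arXiv:2203.00333.

[12] C. MARICONDA AND G. TREU, *Lipschitz regularity for minima without strict convexity of the Lagrangian*, J. Differential Equations 243 (2007), 388–413.
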